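\documentclass[aps,onecolumn,amsmath,amssymb]{revtex4-2}
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\ALC}{\mathcal{A}_{\mathrm{LC}}}
\newcommand{\AG}{\mathcal{A}_{\mathrm{G}}}

\begin{document}

\title{Fisher Information Bounds on Log-Concave Persuasion in a Predictor-Corrector Dynamic}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The corrector action of Goehle and Griffin measures the surprise an agent accumulates while being steered from a prior belief to a target. For an agent with a Brownian predictor, they minimize it over Gaussian beliefs. We ask how much can be saved when the belief may be any log-concave density on $\R^n$. For a log-concave prior and a log-concave target of finite Fisher information $I$, we prove that in the long-horizon limit the least action lies between $I/2$ and $(1/2+C\delta^{1/14})I$. Here $C$ is an absolute constant and $\delta<1$ is the fraction of $I$ that the target loses by diffusing for time $1/I$. Fisher information therefore determines this cost up to a factor independent of dimension, and the cost per copy for many independent copies tends to exactly $I/2$. Between Gaussian endpoints, Gaussian beliefs cost $I$ in the same limit. Log-concave beliefs thus save at most a factor of two, and this factor is sharp as the dimension grows. In one dimension the lower bound holds with no assumption on the shape of the beliefs.
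\end{abstract}

\maketitle

\section{Introduction}

Mathematical models of persuasion differ mainly in what limits the persuader. Kamenica and Gentzkow \cite{KG11} require only consistency with Bayes' rule. Escud\'e and Sinander \cite{ES23} limit the rate at which information is produced, and A\"id et al.\ \cite{ABCC25} study a receiver who filters a signal in continuous time. Our starting point is the model of Goehle and Griffin \cite{GG23}, who charge the persuader for surprise. They split the motion of a belief into a predictor, which is free, and a corrector, which costs its Fisher-Rao energy (see also \cite{GG24}). For a Kalman-Bucy agent they derive necessary conditions and numerical solutions within the Gaussian family. A Bayesian agent can process other signals too, and we know of no published bound on how much these could save. Log-concave beliefs are a natural larger class, since they are preserved by the predictor and by updates with any log-concave likelihood, such as a Laplace, logistic or probit likelihood.

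Several related ideas come from probability and analysis. Actions of this form are rate functions for Fleming-Viot processes \cite{DF98}. For a gradient system, the cheapest way to climb is to reverse the free motion \cite{FW}. Leighton et al.\ \cite{L26} find that time reversal is also optimal for steady-state feedback control of state-independent noise under a transfer entropy cost. Closest to our argument is the observation of Li \cite{Li20} that heat flow is the gradient flow of half the Fisher information in a transport Hessian metric. That metric is not the Fisher-Rao metric, and in our problem plain time reversal can lose a factor of two. J\"ungel and Matthes \cite{JM08} and Gianazza, Savar\'e and Toscani \cite{GST09} bound $\int(\Delta\sqrt p)^2$ by the dissipation of Fisher information. Their constants grow linearly with the dimension $n$, so in our argument they would give a lower bound of order $I/n$ rather than $I$.

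For an agent with a Brownian predictor, we establish the following.
\begin{enumerate}
\item Reaching a target of Fisher information $I$ in time $T$ through log-concave beliefs costs at least $I/2-\pi^2n/(8T)$. When $n=1$ this holds for arbitrary beliefs.
\item For log-concave endpoints with $I<\infty$, we construct a controller with log-concave beliefs whose long-horizon cost is at most an absolute multiple of $I$. On many independent copies of any such target, it attains the constant $1/2$ asymptotically.
\item For identical Kalman-Bucy filters with no shift of the predicted mean, and a variance change smaller than the accumulated process noise, we solve the Gaussian problem in closed form. At each such fixed horizon, log-concave beliefs save at most a factor of two, and the saving tends to two as $n\to\infty$.
\end{enumerate}

Section~\ref{sec:prelim} collects the inequalities we need, and Section~\ref{sec:model} states the model and the main theorem. The theorem is proved in Section~\ref{sec:lc}. Section~\ref{sec:kalman} treats fixed horizons and the examples of \cite{GG23}, and Section~\ref{sec:future} concludes. Questions of regularity are settled in Appendix~\ref{app}.

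\section{Mathematical Preliminaries}\label{sec:prelim}

We write $|\cdot|$ for the Euclidean and Hilbert-Schmidt norms, and $C$ for absolute constants that may change from line to line. The heat flow is $P_\tau p=p*N(0,\tau\Id)$. For a smooth density $p=e^{-V}$ on $\R^n$, define the functions
\[
H=\nabla^2V,\qquad F=|\nabla V|^2,\qquad D=\frac{\Delta p}{p}=F-\tr H,\qquad G=F-2D,
\]
and, with expectations taken under $p$, the numbers
\[
I=\E F=\E\tr H,\qquad K=\E|H|^2,\qquad B=\E\,H(\nabla V,\nabla V).
\]
Then $I$ is the Fisher information, $G$ is its first variation, and $I\le\sqrt{nK}$. For a general probability measure, $I(p)=4\int|\nabla\sqrt p|^2$, or $+\infty$ if $\sqrt p\notin H^1(\R^n)$. By convexity and lower semicontinuity, $I(P_\tau p)\uparrow I(p)$ as $\tau\downarrow0$.

We use two classical results. Pr\'ekopa's theorem \cite{P73} says that marginals and convolutions of log-concave densities are log-concave. The Brascamp-Lieb inequality \cite{BL76} says that if $H\succeq0$ and $f,g\in L^2(p)$ with $f$ smooth, then
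\begin{equation}\label{eq:BL}
|\partial_vf|\le g\sqrt{H(v,v)}\ \text{ everywhere, for all } v
\quad\Longrightarrow\quad \Var f\le\E g^2 .
\end{equation}
The semidefinite case follows by adding $\varepsilon|x|^2$ to $V$. A standard consequence is that $\Var f\le\tau\E|\nabla f|^2$ under any density that is a log-concave function times a Gaussian of covariance $\tau\Id$.

The next lemma will be applied only to densities for which Appendix~\ref{app} justifies integration by parts.

\begin{lemma}\label{lem:var}
We have $\E[DF]=2B$, $\E D^2=K+B$ and $\E[GD]=-2K$. If $p$ is log-concave or $n=1$, then
\begin{equation}\label{eq:var}
\Var F\le4B,\qquad \Var G\le4K,\qquad B\le4K+I\sqrt K .
\end{equation}
\end{lemma}

\begin{proof}
Integration by parts gives $\E[Df]=\E[\nabla V\cdot\nabla f]=\E\Delta f$. Taking $f=F$ yields
\[
\E[DF]=2B=2K+2\E[\nabla V\cdot\nabla\tr H].
\]
Taking $f=D$ then yields $\E D^2=2B-(B-K)=K+B$. Since $\E D=0$, it follows that $\E[GD]=-2K$ and
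\[
\Var G=4K+\Var F-4B .
\]
If $p$ is log-concave, then $\partial_vF=2H(\nabla V,v)$ and \eqref{eq:BL} give $\Var F\le4B$. If $n=1$, then $\Var F\le\E (V')^4=3B\le4B$. This proves the first two inequalities. The third follows by solving $B^2\le K\,\E F^2\le K(I^2+4B)$ for $B$.
\end{proof}

Let $I_\tau,K_\tau,B_\tau,H_\tau$ belong to $P_\tau p$. It is classical that $dI_\tau/d\tau=-K_\tau$ \cite{V00}. If $X\sim P_\tau p$ and $Y$ is $X$ plus independent $N(0,\sigma\Id)$ noise, then $H_{\tau+\sigma}(Y)\preceq\E[H_\tau(X)\mid Y]$, because the difference is the conditional covariance of the score. This is the projection lemma of Ball and Nguyen \cite{BN12}. For log-concave $p$ both sides are positive semidefinite, so $K_{\tau+\sigma}\le K_\tau$. Hence $I_\tau$ is convex in $\tau$.

We also need a bound on third derivatives. Its proof combines the moment formulas familiar from stochastic localization \cite{E13} with the Cauchy-Schwarz inequality for a Poincar\'e deficit, a device used in stability estimates such as \cite{CF20}.

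\begin{lemma}\label{lem:third}
If $p$ is log-concave and $H=-\nabla^2\log P_\tau p$, then
\[
0\preceq H\preceq\frac{\Id}{\tau},\qquad |\partial_vH|\le\frac2\tau\sqrt{H(v,v)} .
\]
\end{lemma}

\begin{proof}
Fix $y$. Let $X$ have density proportional to $p(x)e^{-|x-y|^2/2\tau}$, with covariance $\Gamma\preceq\tau\Id$, and put $\bar X=X-\E X$. Differentiating under the integral gives $H(y)=\Id/\tau-\Gamma/\tau^2$, which proves the first claim. For a symmetric matrix $J$, one more derivative gives
\[
\tr(J\partial_vH)=-\tau^{-3}\Cov(f,g),\qquad f=\bar X^{T}J\bar X,\quad g=v\cdot X .
\]
The form $\mathcal E(f,g)=\tau\E[\nabla f\cdot\nabla g]-\Cov(f,g)$ is positive semidefinite. Since $\E\nabla f=0$, we have $\mathcal E(f,g)=-\Cov(f,g)$. Moreover,
\[
\mathcal E(f,f)\le4\tau\tr(J\Gamma J)\le4\tau^2|J|^2,\qquad \mathcal E(g,g)=\tau^2H(v,v).
\]
Hence $|\Cov(f,g)|\le2\tau^2|J|\sqrt{H(v,v)}$, and we maximize over $|J|=1$.
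\end{proof}

For later use, the Gaussian $N(\mu,\Sigma)$ has $H=\Sigma^{-1}$, and therefore
\begin{equation}\label{eq:gauss}
I=\tr\Sigma^{-1},\qquad K=B=\tr\Sigma^{-2},\qquad \Var G=\Var F=2K .
\end{equation}

\section{General Model}\label{sec:model}

The agent believes that a hidden state in $\R^n$ is a Brownian motion with velocity $u$ and covariance rate $Q\succ0$. After the change of variables $x\mapsto Q^{-1/2}(x-ut)$ we may take $u=0$ and $Q=\Id$. All statements refer to these coordinates. Evidence arriving during $[t,t+dt]$ has log-likelihood $h_t(x)\,dt$, up to a constant. Bayes' rule gives the dynamic
\begin{equation}\label{eq:model}
\partial_tp_t=\underbrace{\tfrac12\Delta p_t}_{\text{predictor}}+\underbrace{h_tp_t}_{\text{corrector}},\qquad \int h_t\,dp_t=0 .
\end{equation}
The Fisher-Rao energy of the corrector is
\begin{equation}\label{eq:action}
A_\chi=\frac12\int_0^T\|h_t\|^2\,dt,\qquad \|h_t\|^2=\int h_t^2\,dp_t .
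\end{equation}
A \emph{controller} is a weakly continuous path of probability measures that solves \eqref{eq:model} in distributions, with $A_\chi<\infty$.

This contains the Kalman-Bucy problem of \cite{GG23}. If $n=1$, $p_t=N(\mu,s)$ and $h=-(z-x)^2/2r+\text{const}$, then
\[
\dot\mu=\frac sr(z-\mu),\qquad \dot s=1-\frac{s^2}{r},\qquad
\frac12\|h\|^2=\frac{s^2}{4r^2}+\frac{s(z-\mu)^2}{2r^2},
\]
which are their dynamics and running cost.

Fix a prior $p_0$, a target $p_f$ and a horizon $T$. Let $\mathcal A$ be the infimum of $A_\chi$ over controllers from $p_0$ to $p_f$. Let $\ALC$ and $\AG$ be the infima when every $p_t$ must be a log-concave density or a Gaussian density, respectively. Thus $\mathcal A\le\ALC\le\AG$. These constraints concern the beliefs, and $h_t$ need not be concave.

\begin{theorem}\label{thm:main}
Let $T>0$ and $I=I(p_f)$. Let $W^2=\E|X_f-X_0|^2$ for independent $X_0\sim p_0$ and $X_f\sim p_f$.
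\begin{enumerate}
\item[(i)] For all endpoints,
\[
\ALC\ge\frac I2-\frac{\pi^2n}{8T}.
\]
If $n=1$, the same bound holds for $\mathcal A$.
\item[(ii)] Suppose $p_0$ and $p_f$ are log-concave densities and $I<\infty$. Put $\delta=1-I(P_{1/I}\,p_f)/I\in(0,1)$. Then, for an absolute constant $C$,
\[
\ALC\le\Big(\frac12+C\delta^{1/14}\Big)I+\frac{4W^2}{T^2}.
\]
\item[(iii)] If $p_0$ and $p_f$ are Gaussian densities, then
\[
I-\frac{\pi^2n}{4T}\le\AG\le I+\frac{4W^2}{T^2}.
\]
\end{enumerate}
\end{theorem}

Our controllers use auxiliary variables. Suppose $p_t$ is the $x$-marginal of a joint density $\tilde p_t(x,\xi)$, and let $\tilde h=(\partial_t\tilde p-\frac12\Delta_x\tilde p)/\tilde p$. Integrating out $\xi$ shows that $p_t$ solves \eqref{eq:model} with $h=\E[\tilde h\mid x]$. Since $h$ has mean zero,
\begin{equation}\label{eq:hidden}
\|h\|\le\|\tilde h+f-c\|_{L^2(\tilde p)}
\quad\text{whenever } \E[f\mid x]=0 \text{ and } c \text{ is constant.}
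\end{equation}

\section{Persuasion Through Log-Concave Beliefs}\label{sec:lc}

\subsection{Lower Bound}

Take any controller and replace $p_t$ by $P_\varepsilon p_t$. This preserves both Gaussianity and log-concavity. By Appendix~\ref{app}, the result is a controller with $\|h^\varepsilon_t\|\le\|h_t\|$, along which the Fisher information is absolutely continuous and satisfies
\begin{equation}\label{eq:chain}
\dot I=\tfrac12\E[GD]+\E[Gh^\varepsilon]\le-K+\sqrt{\Var G}\,\|h\| .
\end{equation}
By \eqref{eq:var} and \eqref{eq:gauss}, $\Var G\le2\kappa K$. Here $\kappa=1$ for Gaussian beliefs, and $\kappa=2$ for log-concave beliefs or when $n=1$.

Let $\phi(t)$ be affine with slope $\omega>0$, and put $\sigma=\sin^2(\phi/2)$. Then $|\dot\sigma|=\omega\sqrt{\sigma(1-\sigma)}$. Using $I\le\sqrt{nK}$, we obtain
\begin{align*}
\frac{d}{dt}(\sigma I)
&\le\omega\sqrt{n\sigma(1-\sigma)K}-\sigma K+\sigma\sqrt{2\kappa K}\,\|h\|\\
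&\le\omega\sqrt{n\sigma(1-\sigma)K}-\sigma(1-\sigma)K+\frac\kappa2\|h\|^2
\le\frac{n\omega^2}{4}+\frac\kappa2\|h\|^2 .
\end{align*}
Integration gives
\begin{equation}\label{eq:calib}
\kappa A_\chi\ge\sigma(T)\,I(P_\varepsilon p_f)-\sigma(0)\,I(P_\varepsilon p_0)-\frac{n\omega^2T}{4}.
\end{equation}
Choose $\phi=\pi t/T$ and let $\varepsilon\to0$. This proves (i) and the lower bound in (iii).

\subsection{Time-Reversal Controller}

For the rest of this section the endpoints are log-concave, $I=I(p_f)<\infty$, and $I_\tau,K_\tau,B_\tau$ belong to $P_\tau p_f$.

On $[0,T/2]$, let $p_t$ be the law of
\[
(1-\lambda)X_0+\lambda X_f+\sqrt t\,Z,\qquad \lambda=(2t/T)^2,
\]
where $Z$ is an independent standard Gaussian. This law is log-concave, and it is Gaussian if the endpoints are. With $\xi=(X_0,X_f)$ we have $\tilde h=\dot\lambda\,(X_f-X_0)\cdot Z/\sqrt t$. By \eqref{eq:hidden}, this stage reaches $P_{T/2}\,p_f$ at cost at most
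\[
\frac12\int_0^{T/2}\frac{\dot\lambda^2W^2}{t}\,dt=\frac{4W^2}{T^2}.
\]

On $[T/2,T]$, write $\tau=T-t$ for the time remaining. The reversed heat flow $p_t=P_\tau p_f$ has $h=-D$, so
\begin{equation}\label{eq:reverse}
\|h\|^2=K_\tau+B_\tau .
\end{equation}
We have $\int_0^\infty K_\tau\,d\tau\le I$, and $B_\tau=K_\tau$ for a Gaussian target. This completes the proof of (iii).

To prove (ii) we must remove the term $B_\tau$ from \eqref{eq:reverse}. We can afford to keep it for a short final period. Fix $M\ge1$ and set $\tau_0=M/I$. Convexity of $I_\tau$ gives $\int_0^{\tau_0}K_\tau\,d\tau\le M\delta I$. The last inequality of \eqref{eq:var} and Cauchy-Schwarz then give
\begin{equation}\label{eq:last}
\frac12\int_0^{\tau_0}(K_\tau+B_\tau)\,d\tau
\le\frac12\Big(5M\delta I+I\sqrt{\tau_0M\delta I}\Big)\le3M\sqrt\delta\,I .
\end{equation}

\subsection{Randomized Hopf-Lax Controller}

For $\tau>\tau_0$ we average $P_\tau p_f$ over a one-parameter deformation whose score is $F/2$, up to a constant. Through \eqref{eq:hidden}, that score will cancel the part of $D$ responsible for $B_\tau$. The deformation is jointly log-concave in the state and the parameter, so the average remains log-concave.

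Let $V=-\log P_\tau p_f$ and $|\theta|\le\tau/2$. By Lemma~\ref{lem:third}, the map $y\mapsto x=y+\theta\nabla V(y)$ is a diffeomorphism of $\R^n$. Define
\[
U_{\tau,\theta}(x)=V(y)+\frac\theta2|\nabla V(y)|^2 .
\]
For $\theta>0$ this is the Hopf-Lax formula $\min_y\,[V(y)+|x-y|^2/2\theta]$. Write $H=\nabla^2V(y)$. Let $\E_\theta$ denote expectation under the density proportional to $e^{-U}$, and mark the quantities of Section~\ref{sec:prelim} for this density with hats. Direct differentiation gives
\begin{equation}\label{eq:HJ}
\nabla U=\nabla V(y),\qquad \hat H=H(\Id+\theta H)^{-1},\qquad
\partial_\theta U=-\tfrac12\hat F,\qquad \partial_\tau U=\tfrac12(\tr H-\hat F).
\end{equation}
The second derivative of $U$ in the direction $(v,b)$ of $(x,\theta)$-space is $\hat H(v-b\nabla U,\,v-b\nabla U)\ge0$. Thus $U$ is jointly convex.

The deformation does not commute with heat flow. The resulting error will be
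\[
R=\tr(H-\hat H)-\theta K_\tau .
\]
We control it on a window of half-width
\[
\ell(\tau)=\tfrac12\,\tau\,(I\tau)^{-1/3}.
\]

\begin{lemma}\label{lem:window}
Suppose $I\tau\ge1$. On $|\theta|\le\ell$, the function $\hat I(\theta)$ is nonincreasing, and
\[
\hat K+\hat B\le CI/\tau,\qquad \hat K\le K_\tau+C\ell^{-2},\qquad \E_\theta R^2\le C\ell^{-2}.
\]
\end{lemma}

\begin{proof}
By \eqref{eq:HJ},
\begin{equation}\label{eq:dtheta}
\frac{d}{d\theta}\E_\theta f=\E_\theta\partial_\theta f+\frac12\Cov_\theta(f,\hat F),
\qquad \partial_\theta\hat F=-2\hat H(\nabla U,\nabla U).
\end{equation}
Hence $\hat I'=-2\hat B+\frac12\Var_\theta\hat F$, which lies in $[-2\hat B,0]$ by \eqref{eq:var}. Since $\hat H\preceq(2/\tau)\Id$, both $\hat B$ and $\hat K$ are at most $2\hat I/\tau$. Gronwall's inequality gives $\hat I\le e^2I_\tau\le e^2I$, and the first bound follows.

Let $\Lambda=|H|^2$, viewed as a function of $(x,\theta)$, and let $L(\theta)=\E_\theta\Lambda$. Then $L(0)=K_\tau$. Since $\Lambda\le\tr H/\tau\le3\tr\hat H/(2\tau)$, we have $L\le CI/\tau$.

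A displacement $v$ of $x$ moves $y$ by $v'=(\Id+\theta H)^{-1}v$, and $H(v',v')\le2\hat H(v,v)$. Also $\partial_\theta y=-(\Id+\theta H)^{-1}\nabla U$. Lemma~\ref{lem:third} therefore gives
\[
|\partial_v\Lambda|\le\frac{4\sqrt2}{\tau}\sqrt{\Lambda\,\hat H(v,v)},
\qquad \partial_\theta\Lambda=-\nabla U\cdot\nabla\Lambda .
\]
Now \eqref{eq:BL}, \eqref{eq:dtheta} and $\Var_\theta\hat F\le4\hat B$ imply
\[
\Var_\theta\Lambda\le\frac{32L}{\tau^2}\le\frac{CI}{\tau^3},
\qquad |L'|\le\frac{8\sqrt2}{\tau}\sqrt{L\hat B}\le\frac{CI}{\tau^2}.
\]
The choice of $\ell$ and the assumption $I\tau\ge1$ give
\begin{equation}\label{eq:scales}
\frac{\ell I}{\tau^2}=\frac{1}{8\ell^{2}},\qquad
\sqrt{\frac{I}{\tau^3}}\le\frac1{\ell^{2}}\le\frac{4I}{\tau}.
\end{equation}
Consequently $\Lambda-K_\tau$ has $L^2$ norm at most $C\ell^{-2}$, and $\Lambda$ has $L^2$ norm at most $CI/\tau$. The eigenvalues of $H$ lie in $[0,1/\tau]$, so pointwise
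\[
|\hat H|^2\le(1+C|\theta|/\tau)\Lambda,\qquad
|R|\le|\theta|\,|\Lambda-K_\tau|+2\theta^2\Lambda/\tau .
\]
Together with \eqref{eq:scales}, these prove the remaining two bounds.
\end{proof}

Put $\tau_1=T/2$, and assume for now that $\tau_0<\tau_1$. For $\tau\in[\tau_0,\tau_1]$ define
\[
w(\tau)=\min\{\ell(\tau),\ \tau-\tau_0,\ \tau_1-\tau\},
\qquad \beta(\xi)=-2\log\cos(\pi\xi/2).
\]
Let the belief at time $t=T-\tau$ be the $x$-marginal of
\begin{equation}\label{eq:mix}
\tilde p(x,\xi)\propto\exp\Big[-U_{\tau,w\xi}(x)-\tfrac12I_\tau w\xi-\beta(\xi)\Big],
\qquad -1<\xi<1 .
\end{equation}
The exponent is jointly concave, so the belief is log-concave by Pr\'ekopa's theorem. At $\tau_0$ and $\tau_1$ we have $w=0$ and the belief is $P_\tau p_f$. The path thus joins the first stage to the final period of time reversal.

Below, $\E$ refers to \eqref{eq:mix} and $\theta=w\xi$. Since $\partial_t=-\partial_\tau$ and $dI_\tau/d\tau=-K_\tau$, equation \eqref{eq:HJ} gives
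\begin{equation}\label{eq:htilde}
\tilde h=-\hat D+\tfrac12R-\tfrac12w'\xi\,(\hat F-I_\tau)+c(\tau),
\end{equation}
where $c(\tau)$ comes from the normalization. The score of the auxiliary variable is
\[
S=\partial_\xi\log\tilde p=\tfrac w2(\hat F-I_\tau)-\beta'(\xi).
\]
Because $\tilde p$ vanishes at $\xi=\pm1$, we have $\E[S\mid x]=0$. We may therefore add $S/w$ to \eqref{eq:htilde} when applying \eqref{eq:hidden}.

\begin{lemma}\label{lem:cancel}
For $\tau_0<\tau<\tau_1$,
\[
\E(S/w-\hat D)^2\le\E\hat K+\pi^2/w^2,\qquad \E(\hat F-I_\tau)^2\le4\,\E\hat B .
\]
\end{lemma}

\begin{proof}
Integration by parts in $\xi$ gives $\E[fS]=-\E\partial_\xi f$ for $f=S$ and for $f=\hat F-I_\tau$. There are no boundary terms, since $e^{-\beta}$ and $\beta'e^{-\beta}$ vanish at $\pm1$. With \eqref{eq:dtheta} this yields
\begin{equation}\label{eq:score}
\E S^2=w^2\,\E\hat B+\E\beta'',\qquad \E[(\hat F-I_\tau)S]=2w\,\E\hat B .
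\end{equation}
Lemma~\ref{lem:var}, applied at each fixed $\xi$, gives $\E[\hat DS]=w\,\E\hat B$ and $\E\hat D^2=\E\hat K+\E\hat B$. On expanding the square, the terms in $\hat B$ cancel exactly:
\[
\E(S/w-\hat D)^2=\E\hat K+w^{-2}\,\E\beta'' .
\]

The density of $\xi$ is $g\,e^{-\beta}$, where $(\log g)'=\frac w2(\hat I(w\xi)-\hat I(0))$. Since $\hat I$ is nonincreasing, $g(\xi)+g(-\xi)$ is nonincreasing in $|\xi|$. The even function $\beta''=\frac{\pi^2}{2}e^{\beta}$ increases in $|\xi|$, and $\int_{-1}^1e^{-\beta}=1$. Chebyshev's association inequality gives $\E\beta''\le\int_{-1}^1\beta''e^{-\beta}=\pi^2$. This proves the first claim.

The second identity in \eqref{eq:score} reads
\[
\tfrac w2\,\E(\hat F-I_\tau)^2=2w\,\E\hat B+\E\big[(\hat I(w\xi)-\hat I(0))\,\beta'(\xi)\big].
\]
The last term is nonpositive, because $\beta'(\xi)$ has the sign of $\xi$.
\end{proof}

We can now add up the cost. Almost everywhere on the set where $w=\ell$, we have $w'=2\ell/(3\tau)$. The third term of \eqref{eq:htilde} then has norm at most $C\ell\sqrt{I/\tau^3}\le C/\ell$, by Lemmas~\ref{lem:window} and~\ref{lem:cancel} and \eqref{eq:scales}. Applying \eqref{eq:hidden} with $f=S/w$, and using the same two lemmas, gives
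\[
\|h\|\le\sqrt{K_\tau}+C/\ell .
\]
Since $\int_{\tau_0}^\infty\ell^{-2}d\tau=12IM^{-1/3}$, Minkowski's inequality bounds the cost of this set by $(\frac12+CM^{-1/6})I$.

Where $w<\ell$, we take $f=0$ and use $|w'|\le1$ to get $\|h\|^2\le CI/\tau$. Put $\epsilon=\frac12M^{-1/3}$, so that $\ell\le\epsilon\tau$. This set lies in
\[
[\tau_0,\ \tau_0/(1-\epsilon)]\ \cup\ [\tau_1/(1+\epsilon),\ \tau_1],
\]
so its cost is at most $CIM^{-1/3}$.

Adding the first stage and \eqref{eq:last}, we find
\[
\ALC\le\Big(\frac12+CM^{-1/6}+3M\sqrt\delta\Big)I+\frac{4W^2}{T^2}.
\]
If $\tau_0\ge\tau_1$, time reversal alone satisfies this bound by \eqref{eq:last}. The choice $M=\delta^{-3/7}$ proves (ii) and completes the proof of Theorem~\ref{thm:main}.\hfill$\square$

\subsection{Examples}

Suppose first that the agent is to be persuaded about $k$ independent quantities, with endpoints $p_0^{\otimes k}$ and $p_f^{\otimes k}$. Then $I$, $n$ and $W^2$ are each multiplied by $k$, while $\delta$ becomes $1-I_{1/(kI)}/I$, which tends to zero. Parts (i) and (ii) now give an exact limit.

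\begin{proposition}
Let $p_0$ and $p_f$ be log-concave densities with $I(p_f)<\infty$. As $k\to\infty$ and $T\to\infty$, in any order or together,
\[
\frac1k\,\ALC\big(p_0^{\otimes k},p_f^{\otimes k}\big)\longrightarrow\frac12\,I(p_f).
\]
\end{proposition}

Next take Gaussian endpoints, with target covariance $\Sigma$. Then $K_\tau\le\tr\Sigma^{-2}$, so $\delta\le\tr\Sigma^{-2}/(\tr\Sigma^{-1})^2$. As $T\to\infty$, the saving $\AG/\ALC$ is asymptotically at most two. It approaches two whenever the effective dimension $(\tr\Sigma^{-1})^2/\tr\Sigma^{-2}$ grows.

Finally, the uniform distribution on a convex body has $I=\infty$. By (i), no controller with log-concave beliefs reaches it, however long the horizon.

\section{Persuasion in the Kalman-Bucy Filter at a Fixed Horizon}\label{sec:kalman}

Consider $n$ identical filters whose target mean agrees with the predictor. In our coordinates, $p_0=N(0,s_0\Id)$ and $p_f=N(0,s_f\Id)$. We assume $|s_f-s_0|<T$.

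\subsection{Gaussian Control Problem}

We look for a variance path $s(t)=\omega^{-1}\sin\phi(t)$, where $\phi$ runs affinely from $b-c$ to $b+c$ and $\omega=2c/T$. The boundary conditions are
\[
s_f-s_0=T\cos b\,\frac{\sin c}{c},\qquad s_f+s_0=T\sin b\,\frac{\cos c}{c}.
\]
By the intermediate value theorem, some $c\in(0,\pi/2)$ satisfies
\[
(s_f-s_0)^2\frac{c^2}{\sin^2c}+(s_f+s_0)^2\frac{c^2}{\cos^2c}=T^2,
\]
and this determines $b\in(0,\pi)$. Since $\sin(b\pm c)>0$, the angle $\phi$ stays in $(0,\pi)$. The path is produced by the Kalman-Bucy inputs $z=\mu$ and $r=s^2/(1-\cos\phi)>0$. With $\sigma=\sin^2(\phi/2)$, its cost per filter is
\begin{equation}\label{eq:a}
a=\int_0^T\frac{(1-\dot s)^2}{4s^2}\,dt
=\frac{\omega^2}{4}\int_0^T\tan^2\frac\phi2\,dt
=\frac{\sigma(T)}{s_f}-\frac{\sigma(0)}{s_0}-\frac{\omega^2T}{4}.
\end{equation}
For this $\phi$, the right side of \eqref{eq:calib} tends to $na$ as $\varepsilon\to0$. Hence $\AG=na$ and $\ALC\ge na/2$.

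\subsection{Log-Concave Control Problem}

In this symmetric case a simpler controller matches the lower bound to leading order. Keep the same $s(t)$, let $\alpha(t)\in[1,2]$, and use the log-concave beliefs
\[
p_t\propto e^{-nY/\alpha},\qquad Y=\big(|x|^2/ns\big)^{\alpha/2}.
\]
For $\alpha=2$ this is $N(0,s\Id)$. Differentiation gives
\[
\partial_t\log p=\frac{n\dot s}{2s}(Y-1)-\frac{n\dot\alpha}{\alpha^2}(Y\log Y-Y+1)+\text{const},
\qquad
D=\frac{Y^{1-2/\alpha}}{s}\big[n(Y-1)+2-\alpha\big].
\]
The variable $nY/\alpha$ has the standard gamma law of shape $n/\alpha$. Thus $\E Y=1$ and $\Var Y=\alpha/n$. For $n\ge10$, both $n(Y-1)^2$ and $1/Y$ are bounded in $L^4$ by absolute constants. We also have
\[
0\le Y\log Y-Y+1\le(Y-1)^2,\qquad |Y^{1-2/\alpha}-1|\le|Y-1|/Y .
\]
It follows that, up to an additive constant, $h=\partial_t\log p-D/2$ differs from $n(Y-1)(\dot s-1)/(2s)$ by a term of norm at most $C(|\dot\alpha|+1/s)$. Therefore
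\[
\|h\|\le\sqrt{\alpha n}\,\frac{|1-\dot s|}{2s}+C\Big(|\dot\alpha|+\frac1s\Big).
\]
Let $\alpha$ fall linearly from $2$ to $1$ during the first $T/\sqrt n$ units of time, remain at $1$, and return linearly to $2$ during the last $T/\sqrt n$. Squaring and integrating gives $A_\chi\le na/2+O(\sqrt n)$. We have proved the following.

\begin{proposition}\label{prop:kalman}
Fix $s_0,s_f,T>0$ with $|s_f-s_0|<T$, and let $a$ be given by \eqref{eq:a}. For the endpoints $N(0,s_0\Id)$ and $N(0,s_f\Id)$,
\[
\AG=na,\qquad \frac{na}{2}\le\ALC\le\frac{na}{2}+O(\sqrt n),
\]
where the implied constant depends only on $s_0,s_f,T$. If $n=1$, then $\mathcal A\ge a/2$.
\end{proposition}

\subsection{Examples}

The two main scalar examples of \cite{GG23} move the mean from $0$ to $1$ in time $T=1$, with variance $0.1$ at both ends.

In the first, $u=Q=1$ and Proposition~\ref{prop:kalman} applies. Here $\cos c=c/5$, so $\omega\approx2.613$ and the Gaussian optimum is $a\approx7.946$. No signal of any kind costs less than $3.97$. For $n$ such filters, the least cost per filter through log-concave beliefs tends to $a/2\approx3.973$.

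In the second, $u=-0.5$ and $Q=9.5$. In our coordinates $s_0=s_f=1/95$, and the mean must move by $d$ with $d^2=2.25/9.5$. Theorem~\ref{thm:main}(i) gives $\mathcal A\ge47.5-\pi^2/8>46.26$. The sine path has $a\approx92.58$. Moving the mean at a speed proportional to $s$ adds $d^2/(2\int_0^1s\,dt)\approx0.56$, so $\AG<93.15$. Arbitrary signals therefore save less than a factor of $2.02$.

\section{Conclusions and Future Directions}\label{sec:future}

For a Brownian predictor and log-concave beliefs, the long-horizon cost of persuasion is the Fisher information of the target up to an absolute factor. For many independent copies it is asymptotically one half of that information. In the long-horizon limit, passing from the Gaussian beliefs of \cite{GG23} to log-concave beliefs can save a factor approaching two, and no more.

Several questions remain. We have not optimized $C$ or the exponent $1/14$, and the exact cost of a single scalar Gaussian target is unknown. Our correctors need not be concave, so it is open whether log-concave likelihoods alone achieve the same saving. We also claim no lower bound for unrestricted beliefs when $n\ge2$. The inequality $\Var G\le4K$ fails in high dimension without a shape assumption: for an equal mixture of two distant Gaussians with covariances $\Id$ and $2\,\Id$, the left side has order $n^2$ and the right side has order $n$. It would be interesting to know how far log-concavity can be weakened before Theorem~\ref{thm:main}(i) fails.

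\appendix

\section{Regularity}\label{app}

Let $X\sim p$ for any probability measure $p$. Put $Y=X+\sqrt\varepsilon Z$ and $\rho=P_\varepsilon p=e^{-V}$. Each ratio $\partial^\alpha\rho/\rho$, evaluated at $Y$, is the conditional expectation of a polynomial in $Z$. The derivatives of $V$ are polynomials in these ratios. Hence all their moments are bounded independently of $p$. This justifies the integrations by parts in Lemma~\ref{lem:var} for $\rho$, because an integrable vector field with integrable divergence has total divergence zero.

Now let $(p_t,h_t)$ be a controller and $\rho_t=P_\varepsilon p_t$. Since $\int_0^T\!\int|h_t|\,dp_t\,dt<\infty$, we may test \eqref{eq:model} against the Gaussian kernel and its derivatives. Thus $\rho_t(x)>0$ and $\nabla\rho_t(x)$ are absolutely continuous on $[0,T]$ for every $x$, and
\[
\partial_t\rho=\tfrac12\Delta\rho+j,\qquad j=P_\varepsilon(hp).
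\]
Moreover,
\[
h^\varepsilon=\frac j\rho=\E[h(X)\mid Y],\qquad
\frac{\nabla j}{\rho}=-\varepsilon^{-1/2}\,\E[h(X)Z\mid Y].
\]
Their $L^2(\rho)$ norms are at most $\|h\|$ and $\sqrt{n/\varepsilon}\,\|h\|$, respectively. It follows that
\[
\partial_t\frac{|\nabla\rho|^2}{\rho}=-2\nabla V\cdot\nabla\partial_t\rho-F\,\partial_t\rho
\]
is integrable on $[0,T]\times\R^n$. Fubini's theorem and one integration by parts show that $I(\rho_t)$ is absolutely continuous with derivative $\int G\,\partial_t\rho$. This is \eqref{eq:chain}.

Finally, consider $U=U_{\tau,\theta}$. Its second and third derivatives in $x$ are bounded, by Lemma~\ref{lem:third} and \eqref{eq:HJ}. Its gradient has the same range as the gradient of $-\log P_\tau p_f$. That range contains a neighborhood of the origin, since $P_\tau p_f$ is a log-concave probability density. So $U$ grows at least linearly in $|x|$, and by convexity and continuity it does so locally uniformly in $(\tau,\theta)$. Every function integrated against $e^{-U}$ in Section~\ref{sec:lc} grows at most polynomially in $x$, also locally uniformly. This justifies the integrations by parts and the differentiations under the integral sign used there.

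\end{document}
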